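\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Bet}{\operatorname{Beta}}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Price of a Data-Driven Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence band for the distribution function of a rating can be assembled from Bernoulli-KL intervals and a union bound. Nowak and T\'anczos proposed dividing the confidence budget $\delta$ after looking at the empirical $\tau$-quantile of the same $n$ ratings. We determine what this look costs. It is free, for every allocation rule and every number of rating values, once $n$ exceeds a constant times $\log^2(1/\delta)$. As $\delta\to0$ there is a sharp threshold at $n\tau(1-\tau)\approx0.55\log^2(1/\delta)$. At every sample size we find the worst error probability up to a constant factor. Its maximum over $n$ has order $\delta\log^{1/3}(1/\delta)$ for general rules and $\delta\log^{1/4}(1/\delta)$ for the rule of Nowak and T\'anczos, whose band is therefore not always valid. Large-sample validity is lost if the rule sees a second quantile, or if exact binomial intervals are used.
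\end{abstract}

\section{Introduction}

Confidence bands for ratings are often built one rating value at a time. Each point of the cumulative distribution function (CDF) receives a share of the error budget $\delta$, and a union bound combines the resulting intervals. The analyst would like to spend most of the budget on the points that matter, such as those next to the median. Which points these are becomes known only when the data arrive.

Nowak and T\'anczos \cite[Section 4.2]{NT} let the shares decay with the distance from the empirical quantile. They report good results, and state without proof that the method gives valid intervals. The usual argument does not apply. A fluctuation that makes an interval miss also moves the empirical quantile, and so it can attract budget to the very interval that misses.

We ask how much such a look at the data can inflate the error of the band. Two effects compete. A rule can exploit the look, but the Bernoulli-KL inequality has some slack with which to pay for it. In large samples the KL statistic is half a chi-squared variable with one degree of freedom, whereas the bound $e^{-x}$ is the tail for two. We show that the spare degree of freedom pays for one empirical quantile, and we locate the sample size below which it no longer does.

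\subsection{Motivating Examples}

Take two four-star ratings from the distribution $(0.006,0.152,0.684,0.158)$ and let $\delta=0.05$. The empirical median $\hat q$ is the smaller rating. Spend the whole budget on the CDF at $\min(\hat q,3)$. The Bernoulli-KL interval misses if some rating is 1, if both are 2, or if both are 4. These events have total probability
\[
(1-0.994^2)+0.152^2+0.158^2>0.06 .
\]
A data-driven union bound can thus fail at an ordinary confidence level.

Now take a large sample on a fine scale, again with $\delta=0.05$. Theorem~\ref{thm:large} shows that every rule based on the median is valid. It is tempting to shorten the intervals by switching to the exact Clopper--Pearson ones, which is harmless when the allocation is fixed. By Proposition~\ref{prop:limits}, the error can then reach $0.098$.

\subsection{Related Work}

The bands of \cite{Massart,BJ,Owen,DW} cover all points simultaneously, with a profile chosen before sampling. They allow any point to be selected afterwards, as in \cite{SK}, but every point is charged for this. The Berk--Jones threshold, for example, grows like $\log\log n$. Bounds based on description length or maximal leakage \cite{Dwork,EGI} allow a data-driven allocation, but multiply the error by the number of values the quantile can take. Locally simultaneous inference \cite{ZF} corrects for all selections that remain plausible given the data. Our bounds do not grow with the number of values, and in large samples need no correction.

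Data-driven Bonferroni weights are valid when suitably independent of the test statistics \cite{WKF,IH}. Here the dependence is strong. The slack we use is the missing factor of Talagrand \cite{Tal}, in the binomial form due to Alfers and Dinges and to Zubkov and Serov \cite{ZS}. Our Gaussian calculations are relatives of Hotelling's tube formula \cite{Hot}, and integrating the supremum of a family of densities is Shtarkov's device \cite{Sht}. Intervals for the mean, the other subject of \cite{NT}, have advanced considerably \cite{Ming}. We know of no earlier analysis of the data-driven band.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:results} gives the results. Section~\ref{sec:cal} gives a calibration with explicit constants, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Let $X_1,\dots,X_n$ be i.i.d.\ on $[k]=\{1,\dots,k\}$, with CDF $F$ and empirical CDF $\hat F_n$. Fix $\tau\in(0,1)$, put $m=\lceil n\tau\rceil$, and let $\hat q=X_{(m)}$ be the empirical $\tau$-quantile. A \emph{rule} is a collection of weights $w_i(j)\ge0$ with $\sum_iw_i(j)\le1$ for each $j$. With $\KL$ the Bernoulli divergence, its band is
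\[
\C_w=\Big\{G:\ n\KL(\hat F_n(i),G(i))\le\log\frac{2}{\delta\,w_i(\hat q)}\ \text{ for all } i\in[k]\Big\}.
\]
The \emph{inverse-square rule} of \cite{NT} has $w_i(j)\propto(|i-j|+1)^{-2}$, normalized to sum to one.\footnote{The formula in \cite{NT} has no absolute value, which would give a division by zero at $i=j-1$. We follow the stated intention.} We study the worst-case inflation
\[
\Lambda(n,\delta)=\sup_{k,F,w}\ \P(F\notin\C_w)/\delta .
\]
All rules are valid exactly when $\Lambda\le1$. Throughout, $\delta\le1/2$ and
\[
x=\log(2/\delta),\qquad v=n\tau(1-\tau).
\]
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\tau$. The standard normal density, CDF and tail are $\phi$, $\Phi$ and $\bar\Phi$.

The question concerns the intervals for the values $F(i)$. The interval for the $\tau$-quantile that is read off from them is always valid, since it contains the classical one obtained by inverting pointwise intervals of level $\delta$.

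\subsection{Contributions}

We prove that $\Lambda\le1$ when $n\ge C_\tau x^2$, and find the limit of $\Lambda$ across the transition to invalidity (Theorem~\ref{thm:large}). We determine the order of $\Lambda$ for all $n$ and $\delta$ (Theorem~\ref{thm:all}), and the worst-case order for the inverse-square rule (Theorem~\ref{thm:NT}). We also show that validity does not extend to exact binomial intervals or to two quantiles (Proposition~\ref{prop:limits}).

\section{Results}\label{sec:results}

Generate the ratings from uniform variables $U_1,\dots,U_n$ by the quantile transform. Put $N(t)=\#\{l:U_l\le t\}$, $V=U_{(m)}$ and $t_i=F(i)$, with $t_0=0$. Then $n\hat F_n(i)=N(t_i)$, and $\hat q=j$ exactly when $t_{j-1}<V\le t_j$. For real $r\in[0,n]$ let
\[
K(r,t)=n\KL(r/n,t),\qquad K^+=K\,\mathbf 1\{r>nt\},\qquad K^-=K\,\mathbf 1\{r<nt\}.
\]
We call $t_i$ a \emph{test} of \emph{level} $y_i=x+\log(1/w_i(\hat q))$. The levels are functions of $V$, and
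\begin{equation}\label{eq:budget}
\textstyle\sum_ie^{-y_i}\le e^{-x}=\delta/2 .
\end{equation}
A test makes an \emph{upward error} if $K^+(N(t_i),t_i)>y_i$, and a \emph{downward error} if $K^-(N(t_i),t_i)>y_i$. Tests at $0$ or $1$ never err. The reflection $U\mapsto1-U$ exchanges the two kinds of error and replaces $(m,\tau)$ by $(n+1-m,1-\tau)$.

\subsection{Conditioning on the quantile}

Put $S_r=K^+(r,U_{(r)})$. Chernoff's bound gives $\P(S_r>y)\le e^{-y}$, and by monotonicity
\begin{equation}\label{eq:order}
K^+(r,t)>y\ \text{ and }\ N(t)\ge r\quad\Longrightarrow\quad S_r>y .
\end{equation}
We first measure the slack in Chernoff's bound. For real $0<r<n$ and $s>0$, let $t=t(r,s)<r/n$ solve $K(r,t)=s$, and put
\[
\theta=\log\frac{r(1-t)}{(n-r)t},\qquad\eta=1-e^{-\theta},\qquad v_r=\frac{r(n-r)}n .
\]
For integer $r$ and any $t$ we have $\P(N(t)=r)=b_re^{-K(r,t)}$, where $b_r=\binom nr(r/n)^r(1-r/n)^{n-r}$. Stirling's formula gives $(8v_r)^{-1/2}\le b_r\le(2\pi v_r)^{-1/2}$ for $0<r<n$, and the upper bound is asymptotically exact as $v_r\to\infty$.

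\begin{proposition}\label{prop:one}
For real $0<r<n$,
\begin{equation}\label{eq:calc}
\partial_r\log t=\frac{\theta}{r\eta},\quad
\partial_s\log t=-\frac1{r\eta},\quad
\eta\asymp\min\Big\{1,\sqrt{\frac s{v_r}}\Big\},\quad
\frac sr\le\theta\le\frac sr+\frac nr\log\frac n{n-r}.
\end{equation}
For integer $0<r<n$, the variable $S_r$ has density $e^{-s}\beta(r,s)$ on $(0,\infty)$, where $\beta=b_r/\eta$, and $\P(S_r>s)\le e^{-s}\beta(r,s)$. Moreover:
\begin{enumerate}
\item[(i)] $\beta\le(4\pi s)^{-1/2}+0.54\,v_r^{-1/2}$;
\item[(ii)] $\beta\sim(4\pi s)^{-1/2}$ when $v_r\to\infty$ and $s/v_r\to0$;
\item[(iii)] $\beta\le1/2$ when $r\le n/2$, $s\ge\log4$ and $n$ is large enough.
\end{enumerate}
\end{proposition}

\begin{proof}
The derivatives follow from $\partial K/\partial r=\theta$ and $\partial K/\partial\log t=-r\eta$. Since $U_{(r)}$ has density $(r/t)b_re^{-K(r,t)}$, a change of variables gives the density of $S_r$. The tail bound holds because $\beta$ decreases in $s$.

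Next, $s=\kappa(\theta)$ with $\kappa(\theta)=r\theta+n\log(1-\frac rn+\frac rne^{-\theta})$, which gives the bounds on $\theta$. We have $\kappa(0)=\kappa'(0)=0$ and $\kappa''=nt(1-t)\in[v_re^{-\theta},v_re^\theta]$. Hence
\[
v_r(e^{-\theta}-1+\theta)\le s\le v_r(e^\theta-1-\theta).
\]
This gives the order of $\eta$, and (ii). As $e^\theta-1-\theta\le\theta^2/(2-2\theta/3)$ for $\theta<3$, it also gives $1/\eta\le1+1/\theta\le\frac43+\sqrt{v_r/(2s)}$, which is (i). If $r\le n/2$ then $\kappa''\le v_r$, so
\[
\beta\le\big[\sqrt{2\pi v_r}\,\big(1-e^{-\sqrt{2s/v_r}}\big)\big]^{-1}.
\]
This bound decreases in $s$ and in $v_r\ge1-1/n$. It is below $0.493$ at $s=\log4$, $v_r=1$, which proves (iii).
\end{proof}

Given $V=u$, we have $N(t)=m+B$ with $B\sim\Bin(n-m,\frac{t-u}{1-u})$ if $t>u$, and $N(t)=B\sim\Bin(m-1,t/u)$ if $t<u$. Let $J^\pm$ be the analogues of $K^\pm$ for the binomial variable $B$ and its own parameters. Let $I^+=K^+(m,V)=S_m$, and let $I^-=K^-(m-1,V)$ be its reflection.

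\begin{proposition}\label{prop:chain}
For either sign, $K^\pm(N(t),t)\le I^\pm+J^\pm$.
\end{proposition}

\begin{proof}
Let $p$ and $\hat p$ be the true and empirical success rates of $B$. For $t>u$ put $g(a,b)=a+(1-a)b$ and $\hat u=m/n$. For $t<u$ put $g(a,b)=ab$ and $\hat u=(m-1)/n$. Then $t=g(u,p)$ and $N(t)/n=g(\hat u,\hat p)$. The chain rule and data processing bound $K(N(t),t)$ by $K(n\hat u,u)$ plus the KL statistic of $B$. Apply this inequality with $(u,p)$ replaced by $(u\wedge\hat u,p\wedge\hat p)$. Since $g$ is increasing, the replacement can only increase $K^+(N(t),t)$, and the bound becomes $K^+(n\hat u,u)+J^+\le I^++J^+$. Reflection gives the other sign.
\end{proof}

For lower bounds, note that a rule can depend on $V$ almost arbitrarily. Partition $[0,1]$ into finitely many intervals and assign a test to each. If $F$ takes all the endpoints and all the tests as values, then $\hat q$ identifies the interval containing $V$, and the whole budget can be put on its test. It follows that
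\begin{equation}\label{eq:lower}
\delta\Lambda\ \ge\ \E\sup_{t\ne V}\P\big(K(N(t),t)>x\mid V\big).
\end{equation}
Indeed, the conditional probability is lower semicontinuous in $t$, so the supremum is an increasing limit of maxima over finite sets of rationals. The set on which a given rational is best can be approximated in measure by finite unions of intervals.

\subsection{Large samples}

\begin{theorem}\label{thm:large}
(a) There is a constant $C_\tau$ such that $\Lambda(n,\delta)\le1$ whenever $n\ge C_\tau\log^2(2/\delta)$.

(b) Let $n\to\infty$ and $\delta\to0$ with $\log(2/\delta)/\sqrt{n\tau(1-\tau)}\to D\in[0,\infty]$. If $D\le2$, then
\[
\Lambda(n,\delta)\ \longrightarrow\ \tfrac14+\Phi(D/2).
\]
If $D>2$, then $\liminf\Lambda(n,\delta)>1$.
\end{theorem}

The limit crosses $1$ at $D=2\Phi^{-1}(3/4)$. The threshold for validity is therefore
\[
n\tau(1-\tau)\sim\gamma\log^2(1/\delta),\qquad\gamma=\big(2\Phi^{-1}(3/4)\big)^{-2}\approx0.5495 .
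\]

The proof is in Appendix~\ref{app:large}. The term $1/4$ comes from tests at which the counts are nearly Gaussian, where Proposition~\ref{prop:chain} adds one degree of freedom. The term $\Phi(D/2)$ comes from two events for which Chernoff's bound has no slack: seeing no rating in a rare top category, and seeing none in a rare bottom category. They push $V$ in opposite directions, to positions $D$ standard deviations apart. When $D$ is large, a rule can tell which of them to expect and spend the full budget on each.

\subsection{All sample sizes}

\begin{theorem}\label{thm:all}
For all $n\ge1$ and $\delta\le1/2$,
\[
\Lambda(n,\delta)\ \asymp\ 1+\min\Big\{\sqrt n,\ \frac{\log(2/\delta)}n\Big\}.
\]
In particular, $\sup_n\Lambda(n,\delta)\asymp\log^{1/3}(2/\delta)$.
\end{theorem}

\begin{theorem}\label{thm:NT}
For the inverse-square rule, $\sup_{n,k,F}\P(F\notin\C_w)\asymp\delta\log^{1/4}(2/\delta)$ as $\delta\to0$.
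\end{theorem}

The proofs are in Appendices~\ref{app:all} and~\ref{app:NT}. By Theorem~\ref{thm:all}, adding $\frac13\log\log(2/\delta)+O(1)$ to every level makes all rules valid for all $n$ and $k$, and $\frac13$ cannot be reduced. For the inverse-square rule the optimal coefficient is $\frac14$.

\subsection{Exact intervals and two quantiles}

Theorem~\ref{thm:large}(a) needs both the slack of the KL intervals and the restriction to one quantile. The following is proved in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
(a) Replace the interval at each $i$ by the equal-tailed Clopper--Pearson interval with error $\delta w_i(\hat q)$, and let $\bar\Phi(z)=\delta/2$. As $n\to\infty$, the worst-case error has lower limit at least $\frac12e^{-z^2/2}+\frac\delta2$, which exceeds $\delta$.

(b) Keep the KL intervals, but let the rule depend on the empirical quantiles at two levels $0<\tau_1<\tau_2<1$. For every small enough $\delta$, the worst-case error exceeds $\delta$ for all large $n$.
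\end{proposition}

\section{Calibrating the Band}\label{sec:cal}

The constants in Theorems~\ref{thm:large}(a) and~\ref{thm:all} are not explicit. The next bound is weaker in order, but it can be used directly.

\begin{proposition}
If $2\le m\le n-1$, then $\Lambda(n,\delta)\le1+\sqrt{x/\pi}+0.54\,x/\sqrt{\min(v_{m-1},v_m)}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:chain}, Chernoff's bound and \eqref{eq:budget}, the conditional probability of an upward error is at most $\min(1,e^{S_m-x})$. The expectation of this is $e^{-x}\big(1+\int_0^xe^s\,\P(S_m>s)\,ds\big)$. Apply Proposition~\ref{prop:one}(i), and add the reflected bound.
\end{proof}

For the median of $1000$ ratings, any rule run with $\delta=0.02$ has error below $0.05$, whatever $k$ is. On a scale from 0 to 100, a point chosen after seeing the median can then be tested at level $\log100\approx4.6$. Equal allocation requires $\log4000\approx8.3$.

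\section{Conclusion}\label{sec:conc}

A union bound over Bernoulli-KL intervals may be steered by one empirical quantile when $n$ is at least of order $\log^2(1/\delta)$. Below that, its error grows by at most a factor of order $\log^{1/3}(1/\delta)$. Our counterexamples to the inverse-square rule use small $\delta$ and about $\sqrt{\log(1/\delta)}$ rating values. They do not decide whether that rule is valid for every $n$ with five stars and $\delta=0.05$. A practical value of $C_\tau$ also remains to be found.

\begin{thebibliography}{99}\small
\bibitem{BJ} R. Berk and D. Jones. Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.
\bibitem{CS} M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{DW} L. D\"umbgen and J. Wellner. A new approach to tests and confidence bands for distribution functions. \emph{Ann. Statist.} 51, 2023.
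\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{EGI} A. Esposito, M. Gastpar and I. Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{Hot} H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. \emph{Amer. J. Math.} 61, 1939.
\bibitem{IH} N. Ignatiadis and W. Huber. Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B} 83, 2021.
\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{Ming} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
\bibitem{NT} R. Nowak and E. T\'anczos. Tighter confidence intervals for rating systems. arXiv:1912.03528, 2019.
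\bibitem{Owen} A. Owen. Nonparametric likelihood confidence bands for a distribution function. \emph{J. Amer. Statist. Assoc.} 90, 1995.
\bibitem{SK} S. Sarkar and A. Kuchibhotla. Post-selection inference for conformal prediction: trading off coverage for precision. arXiv:2304.06158, 2023.
\bibitem{Sht} Yu. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 1987.
\bibitem{Tal} M. Talagrand. The missing factor in Hoeffding's inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 1995.
\bibitem{WKF} P. Westfall, S. Kropf and L. Finos. Weighted FWE-controlling methods in high-dimensional situations. \emph{IMS Lecture Notes Monogr. Ser.} 47, 2004.
\bibitem{ZF} T. Zrnic and W. Fithian. Locally simultaneous inference. \emph{Ann. Statist.} 52, 2024.
\bibitem{ZS} A. Zubkov and A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.
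\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Let $R(y)=e^y\bar\Phi(\sqrt{2y})$. This function decreases from $1/2$, and $R(y)\sim(4\pi y)^{-1/2}$ as $y\to\infty$. For independent standard normals, $\P(W_1^2+W_2^2>2x,\,W_2>0)=e^{-x}/2$. Conditioning on $W_1$ turns this into
\begin{equation}\label{eq:two}
\int_0^xR(x-s)\frac{ds}{\sqrt{\pi s}}=\frac12-R(x).
\end{equation}

We use two published facts. First, let $B\sim\Bin(l,p)$ and $\zeta(r)=\operatorname{sgn}(r-lp)\sqrt{2l\KL(r/l,p)}$. Then $\Phi(\zeta(r))\le\P(B\le r)\le\Phi(\zeta(r+1))$ for $1\le r\le l-2$ \cite{ZS}. If $\sigma^2=lp(1-p)\to\infty$, the increments of $\zeta$ are $O(1/\sigma)$ wherever $|\zeta|=o(\sigma)$. Hence
\begin{equation}\label{eq:ZS}
\P(J^\pm>y)=(1+o(1))\,e^{-y}R(y)\quad\text{uniformly for }0\le y=o(\sigma^2).
\end{equation}
Second, if log-concave densities $f_n$ converge in distribution to $\phi$, then $\sup_ze^{|z|}|f_n(z)-\phi(z)|\to0$ \cite[Proposition 2]{CS}.

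\subsection{Upper bounds}

Consider any sequence of problems with $n\to\infty$ and $x=O(\sqrt n)$. Put $y^*=x+2\log n$ and $A=n^{3/5}$, so that $y^*=o(A)$. By \eqref{eq:order}, the probability that $K(N(t),t)>y^*$ for some $t$ is at most $2ne^{-y^*}=o(e^{-x})$. We may therefore consider only levels $y\le y^*$ and counts $r$ with $K(r,t)\le y^*$.

Let $I=\max(I^+,I^-)$, and note that $\min(I^+,I^-)=O(1/n)$. By Proposition~\ref{prop:one}(ii), each of $I^\pm$ has density $(1+o(1))e^{-s}/\sqrt{4\pi s}$ on $(0,y^*]$. With \eqref{eq:two} this gives
\begin{equation}\label{eq:I}
e^x\,\P(I>x)=2R(x)+o(1),\qquad\E\big[e^IR(x-I);\,I\le x\big]\le\tfrac12-R(x)+o(1).
\end{equation}
We count $\{I>x\}$ as an error and work on $\{I\le x\}$, where $V=\tau+O(\sqrt{x/n})$. Call a test \emph{central} if it is within $A/n$ of $V$, an \emph{edge} test if it is within $A/n$ of $0$ or $1$, and a \emph{bulk} test otherwise.

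\paragraph{Bulk tests.}
Here $B$ has conditional variance $\gtrsim A$. By Proposition~\ref{prop:chain}, \eqref{eq:ZS} and the monotonicity of $R$, a bulk test of level $y\ge x$ has conditional error at most
\begin{equation}\label{eq:bulk}
(1+o(1))\,e^{-y}H(I),\qquad H(s)=e^sR(x-s)+R(x).
\end{equation}

\paragraph{Central tests.}
Take the tangents to $K(\cdot,t)$ at the two real points where it equals $y$. They show that each one-sided error has the form $\{\ell>y\}$, where
\[
\ell=\vartheta N(t)-n\psi(t),\qquad\psi(t)=\log(1-t+te^\vartheta),\qquad|\vartheta|=O(\sqrt{y/n}).
\]
We have $\vartheta m-n\psi(V)\le K(m,V)\le I$ and $n(\psi(t)-\psi(V))=n(t-V)\vartheta+O(A\vartheta^2)$. Given $V$, the variable $N(t)-m$ is, up to sign and a shift by one, binomial with mean $O(A)$. Its own mean is $n(t-V)+O(A\sqrt{x/n}+1)$. So for fixed $\lambda\ge2$,
\[
\E[e^{\lambda\ell}\mid V]\le e^{\lambda I+\epsilon y},\qquad\epsilon=O_\lambda(A/n).
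\]
The conditional probability of the error is thus at most $e^{\lambda(I-y)+\epsilon y}$. By Proposition~\ref{prop:chain} it is also at most $e^{I-y}$. Sum each bound over the tests using \eqref{eq:budget}, and integrate over $I$. The central tests contribute at most a constant times
\[
e^{-x}\int_0^x\min\big\{1,e^{\epsilon x-(\lambda-1)(x-s)}\big\}\frac{ds}{\sqrt s}\ \lesssim\ e^{-x}\big(\epsilon\sqrt x+\lambda^{-1/2}\big),
\]
where we split the integral at $x-s=2\epsilon x$. Since $\epsilon\sqrt x\to0$ and $\lambda$ is arbitrary, their contribution is $o(e^{-x})$.

\paragraph{Edge tests.}
Put $\bar r=\min(r,n-r)$. The inequality $K(r,t)\ge(r-nt)^2/(2\max(r,nt))$ and its reflection show that the relevant counts satisfy
\begin{equation}\label{eq:dev}
\bar r=O(A),\qquad|r-nt|\lesssim\sqrt{\bar ry^*}+y^* .
\end{equation}
Let $Z=n(\tau-V)/\sqrt v$. Given $N(t)=r$, we have $V\sim t\Bet(m,r-m+1)$ for $t$ near $1$, and $1-V\sim(1-t)\Bet(n-m+1,m-r)$ for $t$ near $0$. These laws are log-concave and asymptotically normal. So, uniformly in $r$ and $t$, the conditional density of $Z$ is
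\begin{equation}\label{eq:shift}
f_{r,t}(z)=\phi(z-\mu)+o(1)e^{-|z-\mu|},\qquad\mu=(a+o(1))\frac{r-nt}{\sqrt v}+o(1),
\end{equation}
where $a=\tau$ near $1$ and $a=1-\tau$ near $0$. The unconditional density of $Z$ has the same form with $\mu=0$. The edge tests contribute at most
\begin{equation}\label{eq:edge}
\int_{\{I\le x\}}\sum_i\sum_{r}\P(N(t_i)=r)\,f_{r,t_i}(z)\,dz ,
\end{equation}
where $r$ runs over the counts with $y_i<K(r,t_i)\le y^*$, and $y_i$ depends on $z$.

Call an edge error a \emph{shortage} if too few observations fall between $t$ and the nearer end of $[0,1]$, and an \emph{excess} otherwise. For a test of level $y$, the shortage counts have total probability at most $e^{-y}$. By \eqref{eq:order} and Proposition~\ref{prop:one}(iii), the excess counts have total probability at most $e^{-y}/2$. Applying \eqref{eq:order} and Proposition~\ref{prop:one}(i) to the least extreme count in each direction, the error counts with $\bar r\ge d$ have total probability $\lesssim e^{-y}(x^{-1/2}+d^{-1/2})$.

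\paragraph{The case of a finite limit for $x$.}
By \eqref{eq:dev}, $\mu\to0$ uniformly. Up to a total of $o(e^{-x})$ in \eqref{eq:edge}, each edge test therefore has conditional error at most $\frac32e^{-y}$. Write $R=R(x)$. Both $\frac32$ and $H(I)$ are at least $2R$, so their maximum is at most $\frac32+H(I)-2R$. By \eqref{eq:budget}, \eqref{eq:I} and \eqref{eq:bulk},
\begin{align*}
e^x\,\P(F\notin\C_w)&\le2R+(\tfrac32-R)\P(I\le x)+\tfrac12-R+o(1)\\
&=2-(\tfrac32-R)\P(I>x)+o(1).
\end{align*}
Since $\P(I>x)$ has a positive limit, $\limsup\Lambda<1$.

\paragraph{The case $x\to\infty$, $x/\sqrt v\to D\le2$.}
By \eqref{eq:I} and \eqref{eq:bulk}, the event $\{I>x\}$ and the bulk tests together contribute at most $(\frac12+o(1))e^{-x}$. Fix $M$ and split the counts in \eqref{eq:edge} into three classes.

For $\bar r>x$ we have $|\mu|\lesssim1+\sqrt{Ay^*/n}$. The contribution is $\lesssim e^{-x}x^{-1/2}(1+\sqrt{Ay^*/n})=o(e^{-x})$.

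For $M<\bar r\le x$ we have $\mu=O(1)$, and the contribution is $\lesssim e^{-x}M^{-1/2}$.

For $\bar r\le M$, an excess forces $n\min(t,1-t)\le M$, so $\mu\to0$. A shortage forces $n\min(t,1-t)\to\infty$ and $|r-nt|\sim K(r,t)\in(x,y^*]$. Then $\mu\to\tau D$ near $1$, and $\mu\to-(1-\tau)D$ near $0$. At a given test only one of these is possible. The contribution is therefore at most
\[
e^{-x}\Big(\int\max\big\{\phi(z-\tau D),\ \phi(z+(1-\tau)D),\ \tfrac12\phi(z)\big\}\,dz+o(1)\Big).
\]
The third term can be dropped, because for $D\le2$
\[
\phi(z-\tau D)^{1-\tau}\phi(z+(1-\tau)D)^\tau=e^{-\tau(1-\tau)D^2/2}\phi(z)\ge\tfrac12\phi(z).
\]
The integral then equals $2\Phi(D/2)$. Letting $M\to\infty$ gives $\limsup\Lambda\le\frac14+\Phi(D/2)$.

\paragraph{Part (a).}
If (a) failed, there would be a sequence with $n/x^2\to\infty$ and $\Lambda>1$. Along a subsequence, either $x$ has a finite limit, or $x\to\infty$ with $D=0$. Both cases give $\limsup\Lambda<1$, a contradiction.

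\subsection{Lower bounds}

Let $x\to\infty$ and $D<\infty$. We evaluate \eqref{eq:lower} on three events that are disjoint for large $x$. On $\{|Z|\le M\}$, use the error $N(t)=n$ with $t$ just below $e^{-x/n}$, or its reflection. Each has probability arbitrarily close to $e^{-x}$. By \eqref{eq:shift}, this event contributes at least
\[
e^{-x}\Big(\int_{-M}^M\max\{\phi(z-\tau D),\phi(z+(1-\tau)D)\}\,dz-o(1)\Big).
\]

Next fix $\epsilon>0$, and suppose that $V=u$ and $\epsilon x\le I^+\le(1-\epsilon)x$. Constants may now depend on $\epsilon$, and $m-nu\asymp\sqrt{nx}$. Put $r(t)=mt/u$. The function $K(r(t),t)$ equals $I^+<x$ at $t=u$. At $t=nu/m$ it equals $n\log(m/(nu))\asymp\sqrt{nx}$, which exceeds $x$. Choose $t$ in between with $K(r(t),t)=x$.

The counts $m$ and $r(t)-m$ are proportional to the lengths of $(0,u]$ and $(u,t]$, so data processing is an equality. With $p=\frac{t-u}{1-u}$ and $\hat p=\frac{r(t)-m}{n-m}$, it reads $x=I^++(n-m)\KL(\hat p,p)$. The upward error at $t$ is therefore exactly $\{J^+>x-I^+\}$.

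To apply \eqref{eq:ZS} we check that $p$ stays away from $0$ and $1$. From $x\ge(r(t)-nt)^2/(2n(1-t))$ and $r(t)-nt\asymp\sqrt{nx}$ we get $1-t\gtrsim1$. From $\hat p/p=1+O(\sqrt{x/n})$ and $\epsilon x\le n(\hat p-p)^2/(p(1-p))$ we get $p\gtrsim1$. Hence this event and its reflection contribute at least
\[
(1+o(1))\,e^{-x}\int_{\epsilon x}^{(1-\epsilon)x}\frac{R(x-s)}{\sqrt{\pi s}}\,ds
=(1+o(1))\,e^{-x}\int_\epsilon^{1-\epsilon}\frac{ds}{2\pi\sqrt{s(1-s)}} .
\]
The last integral tends to $\frac12$ as $\epsilon\to0$. Letting also $M\to\infty$, we obtain $\liminf\Lambda\ge\frac14+\Phi(D/2)$. This exceeds $1$ when $D>2$.

Finally let $D=\infty$. Put $s=x+1/n$ and $t=e^{-s/n}$. The three errors $N(t)=n$, $N(1-t)=0$ and $N(t(1,s))=1$ have probabilities $e^{-s}$, $e^{-s}$ and $b_1e^{-s}\ge e^{-s-1}$. Conditionally on them, $V$ is within $O_\P(n^{-1/2})$ of $\tau t$, $1-t+\tau t$ and $\tau$ respectively. Since $\sqrt n(1-t)\to\infty$, three disjoint intervals capture these conditional laws with probability tending to one. Thus $\liminf\Lambda\ge1+\frac1{2e}$. \qed

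\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

A single test just below $e^{-x/n}$ gives $\Lambda\ge1/2$, and \eqref{eq:order} gives $\Lambda\le n$. We may thus assume that $n$ is large. Below, $E_1,E_2,\dots$ are independent unit exponentials, and we use the representation $\log\Bet(a,b)\overset d=-\sum_{l=a}^{a+b-1}E_l/l$.

\subsection{Upper bound}

By reflection it suffices to treat upward errors. If $n\le x$, then \eqref{eq:order} and Proposition~\ref{prop:one}(i) bound their probability by $\sum_r\P(S_r>x)\lesssim\sqrt n\,e^{-x}$. It remains to prove the bound $(1+x/n)e^{-x}$. By Theorem~\ref{thm:large}(a) we may assume $n\lesssim x^2$.

The \emph{critical count} of a test is the least integer $r$ with $K^+(r,t_i)>y_i$. Let $y(r)$ be the least level among the tests with critical count $r$, or $\infty$ if there are none. These levels are functions of $V$, and $\sum_re^{-y(r)}\le e^{-x}$. By \eqref{eq:order}, an upward error implies $S_r>y(r)$ for some $r$.

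The counts $m$ and $n$ contribute at most $2e^{-x}$. Group the others into \emph{blocks} according to their side of $m$, the nearest of the points $0,m,n$, and the range $[d,2d)$ containing the distance to that point, where $d=1,2,4,\dots$. For each $d$ there are at most four blocks, each an interval of at most $d$ integers. Within a block, $v_r$ and $|r-m|$ vary by bounded factors, and
\begin{equation}\label{eq:block}
v_r\gtrsim d,\qquad v_r\,|r-m|\asymp nd .
\end{equation}
The probability that $S_r>x+2\log d$ somewhere in a block is at most $e^{-x}/d$. These bounds sum to $O(e^{-x})$. We may thus restrict to $S_r=s\in[x,x+2\log d]$. There $s\asymp x$, and $\eta$ varies by a bounded factor over the block.

Let $g_{r,s}$ be the conditional density, given $S_r=s$, of $\log V$ if $r>m$ and of $\log(1-V)$ if $r<m$. The joint density of this variable and $S_r$ is $e^{-s}\beta(r,s)g_{r,s}$. Integrating first over $s>y(r)$ and then summing over $r$, the block contributes at most
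\begin{equation}\label{eq:sht}
e^{-x}\,\sup_{r,s}\beta(r,s)\int\sup_{r,s}g_{r,s}(z)\,dz .
\end{equation}

Given $U_{(r)}=t$, we have $V\sim t\Bet(m,r-m)$ if $r>m$, and $1-V\sim(1-t)\Bet(n-m+1,m-r)$ if $r<m$. So $g_{r,s}$ is log-concave, with standard deviation $\sigma\asymp\sqrt{|r-m|}/n$. Up to an additive constant and an error $O(1/n)$, its mean is
\[
\mu(r,s)=\log\frac tr\quad(r>m),\qquad\mu(r,s)=\log\frac{1-t}{n-r}\quad(r<m).
\]
A log-concave density with mean $a$ and standard deviation $\sigma$ is at most $C\sigma^{-1}e^{-|z-a|/(C\sigma)}$, with $C$ absolute. The integral in \eqref{eq:sht} is therefore $\lesssim1+\operatorname{osc}(\mu)/\sigma$, where $\operatorname{osc}(\mu)$ is the oscillation over the block and the range of $s$.

By \eqref{eq:calc}, $|\partial_s\mu|\lesssim1/(n\eta)$ in both cases, and
\begin{equation}\label{eq:mu}
\partial_r\mu=\frac{\theta/\eta-1}r\in\Big[\frac\theta{2r},\frac\theta r\Big]\quad(r>m),\qquad
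\partial_r\mu=\frac{1-\theta e^{-\theta}/\eta}{n-r}\in\Big[0,\frac\eta{n-r}\Big]\quad(r<m).
\end{equation}
Since $\theta\le\eta(1+\theta)$, we obtain
\[
\operatorname{osc}(\mu)\lesssim\frac{d\eta T}n+\frac{\log d}{n\eta},
\]
where $T=1$ for $r<m$ and $T=1+x/n+\log(n/d)$ for $r>m$. By \eqref{eq:block}, $\beta/\sigma\asymp\eta^{-1}\sqrt{n/d}$. Also $\eta^{-2}\lesssim1+n/x\lesssim\sqrt n$. Hence \eqref{eq:sht} is at most a constant times
\[
e^{-x}\Big(\frac1{\sqrt x}+\frac{1+\log d}{\sqrt d}+T\sqrt{\frac dn}\Big).
\]
There are $O(\log n)=O(\sqrt x)$ blocks. Those below $m$ sum to $O(e^{-x})$, and those above $m$ sum to $O((1+x/n)e^{-x})$.

\subsection{Lower bound}

Take the counts $r=m,m+h,m+2h,\dots$ below $n$, where $h=\lceil Cn^{3/2}/x\rceil$, and the tests $t=t(r,x+1)$. Each event $N(t)=r$ is an error at level $x$, and has probability $b_re^{-x-1}\gtrsim e^{-x}/\sqrt n$. Conditionally on it, $\log V$ is distributed as $\log t-\sum_{l=m}^rE_l/l$. This has mean $\log(t/r)+\log m+O(1/n)$ and standard deviation $O(n^{-1/2})$.

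By \eqref{eq:mu} and \eqref{eq:calc}, $\partial_r\log(t/r)\ge x/(2n^2)$. Consecutive values of $\log(t/r)$ thus differ by at least $C/(2\sqrt n)$. For large $C$, Chebyshev's inequality gives disjoint intervals, one for each test, that contain $V$ with conditional probability at least $1/2$. Put the whole budget on a test when $V$ lies in its interval. There are $\gtrsim n/h\asymp\min(n,x/\sqrt n)$ tests, so $\Lambda\gtrsim\min(\sqrt n,x/n)$. \qed

\section{Proof of Theorem~\ref{thm:NT}}\label{app:NT}

The normalizing sum of the inverse-square rule lies between $1$ and $\pi^2/3-1$. So $w_j(j)>1/e$ and $w_i(j)\le(|i-j|+1)^{-2}$.

\paragraph{Lower bound.}
Let $n=\lfloor\sqrt{x/\log(2/\tau)}\rfloor$ and $k=n-m+1$. For $1\le i<k$ put $r_i=m+i-1$ and $F(i)=t_i=t(r_i,x+1)$. On the event
\[
\{N(t_i)=r_i,\ N(t_{i-1})<m\}
\]
we have $\hat q=i$, and the band misses because $y_i<x+1$. These events are disjoint. By \eqref{eq:calc}, $\partial_r\log t\ge x/n^2$, so $t_{i-1}/t_i\le\tau/2$. Markov's inequality gives $\P(N(t_{i-1})\ge m\mid N(t_i)=r_i)\le1/2$. The error is therefore at least $\frac12e^{-x-1}\sum_ib_{r_i}\gtrsim\sqrt n\,e^{-x}\asymp x^{1/4}\delta$.

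\paragraph{Upper bound.}
By Theorem~\ref{thm:all} we may assume that $n$ is large and $n\le x$. Appendix~\ref{app:all} shows that upward errors with critical count at most $m$ contribute $O(e^{-x})$. Any other upward error at $t_i$ has $N(t_i)>m$. Then $j=i-\hat q\ge0$ and $y_i\ge x_j:=x+2\log(j+1)$.

Fix $j$, and let $r_i$ now be the critical count of $t_i$ at the deterministic level $x_j$. It is nondecreasing in $i$. If $r_i\le m$ or $r_i=n$, the error implies $S_m>x$ or $S_n>x$. For all $j$ together this costs at most $2e^{-x}$. It remains to bound, for each block above $m$, the probability of
\[
\textstyle\bigcup_i\{N(t_i)\ge r_i,\ \hat q=i-j\},
\]
where $i$ runs over the consecutive indices with $r_i$ in the block.

Let $r$ be any count in the block. Since $n\le x$, we have $\P(S_r>x_j)\lesssim\pi_0:=e^{-x_j}v_r^{-1/2}$. By \eqref{eq:order}, the union has probability $\lesssim d\pi_0$, and each event $N(t_i)\ge r_i$ has probability $\lesssim\pi_0$.

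For a second bound, condition on $N(t_i)=r'\ge r_i$. Then $n\log(t_i/V)$ stochastically dominates a Gamma variable of shape $r_i-m+1$. Markov's inequality for its reciprocal gives
\[
\P(\hat q=i-j\mid N(t_i)=r')\le\P(V>t_{i-j-1}\mid N(t_i)=r')\le\frac{n\log(t_i/t_{i-j-1})}{r_i-m}.
\]
We have $t(r_i-1,x_j)\le t_i<t(r_i,x_j)$. By \eqref{eq:calc}, the values $\log t_i$ in the block span a range $\lesssim d\,x_jL/n^2$, where $L=\log(2n/d)$. Bound the conditional probability by $1$ for the first $j+1$ indices, and telescope over the others. Using \eqref{eq:block} and both bounds, the union has probability at most a constant times
\[
\pi_0\min\Big\{d,\ (j+1)\Big(1+\frac{v_rx_jL}{n^2}\Big)\Big\}
\ \lesssim\ e^{-x_j}\Big(\frac{\min(d,j+1)}{\sqrt d}+\sqrt{\frac dn}\,\big((j+1)x_jL\big)^{1/4}\Big).
\]
The last step uses $\min(a,b)\le a^{3/4}b^{1/4}$ and $v_r\gtrsim d$. Summing over the blocks and over $j$ gives at most a constant times
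\[
e^{-x}\sum_{j\ge0}\frac{\sqrt{j+1}+((j+1)x_j)^{1/4}}{(j+1)^2}\ \lesssim\ x^{1/4}e^{-x}.
\]
For downward errors the reflected offset is $j=\hat q-i-1$. The weight is again at most $(j+1)^{-2}$, so the same argument applies. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

Let $Y_t$ be a Brownian bridge divided by $\sqrt{t(1-t)}$. As $n\to\infty$, the standardized quantile $Z$ and the signed roots of $2K(N(t),t)$ at finitely many fixed $t$ converge jointly to $Y_\tau$ and the $Y_t$. The same holds with two quantiles. As in \eqref{eq:lower}, any choice of test that is constant on finitely many rectangles in the standardized quantiles can be realized by a rule. The choices below can be approximated by such choices, so it suffices to compute in the limit.

(a) The limiting error at $t$ is $\{|Y_t|>z\}$. Given $Y_\tau=a$ with $0<|a|<z$, choose $t$ so that $Y_t$ and $Y_\tau$ have correlation $|a|/z$. The conditional error is then at least $\bar\Phi(\sqrt{z^2-a^2})$. If $|a|>z$, choose $t=\tau$. By \eqref{eq:two}, the total is at least $\frac12e^{-z^2/2}+\bar\Phi(z)$. This exceeds $\delta$ because $R(z^2/2)<\frac12$.

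(b) Put $z=\sqrt{2x}$. Let $\xi$ be a standard normal vector in the plane that generates $(Y_{\tau_1},Y_{\tau_2})$, and write $\E[Y_t\mid\xi]=\langle\rho_t,\xi\rangle$. By the Markov property, $\rho_t$ traces the segment from $0$ to the unit vector $\rho_{\tau_1}$ for $t\le\tau_1$, and the segment from $\rho_{\tau_2}$ to $0$ for $t\ge\tau_2$. In between, the conditional mean of the bridge interpolates linearly. So the direction of $\rho_t$ turns at positive speed from $\rho_{\tau_1}$ to $\rho_{\tau_2}$. We use three kinds of region.

On the disc $|\xi|\le M$, use the error $N(t)=n$ with $t$ just below $e^{-x/n}$. Conditioning on it multiplies both order statistics by $1-O(1/n)$, so it contributes $e^{-x}\P(|\xi|\le M)$ in the limit.

On the four strips of half-width $M$ about the segments $\pm[\epsilon z,(1-\epsilon)z]\rho_{\tau_j}$, choose $t\le\tau_1$ or $t\ge\tau_2$ as in (a). By the integral evaluated in Appendix~\ref{app:large}, the contribution of each strip, divided by $e^{-x}$, has lower limit at least $\frac14$ as $x\to\infty$ and then $M\to\infty$, $\epsilon\to0$.

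Finally, in a fixed compact subinterval of $(\tau_1,\tau_2)$, choose at least $cz$ tests whose points $z\rho_t$ are more than $8$ apart. Use each on the disc of radius $4$ about $z\rho_t$. We have $\E[\,|\xi-z\rho_t|^2\mid Y_t>z]\le3$, so each disc contributes at least $\bar\Phi(z)/2$. Together they contribute at least $c'e^{-x}$, where $c'>0$ does not depend on $M$ or $\epsilon$.

For fixed $M$ and $\epsilon$, all these regions are disjoint when $x$ is large. With $M$ large and $\epsilon$ small, their total exceeds $2e^{-x}=\delta$ for all large $x$. \qed

\end{document}
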